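# When Does a Perfect Preference Critic Hurt? Sharp Limits of Greedy-Anchored Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

PITA (Bobbili et al., 2025) steers a frozen language model with a critic that predicts how often a continuation beats the greedy completion of the current prefix. That opponent changes as the text is generated. We ask how much this can cost when the critic is exact and preferences follow the Bradley–Terry model. Let $R$ be the reward range, $T$ the horizon, $\mathcal A$ the vocabulary and $\eta$ the KL coefficient. We prove that, in the worst case, guidance multiplies the base model's reward shortfall by
$$\Theta_R\big(\min\{\cosh(R/2)^T,\ |\mathcal A|^T,\ 1+1/\eta\}\big).$$
For weak preferences ($R\to0$) we find a sharp critical coefficient $\eta=R^3/\lambda_*$. Above it, a vanishing fraction of the reward range is lost at every horizon. Below it, a constant fraction can be lost, and this fraction tends to one as guidance strengthens. The constant $\lambda_*\in[64,106)$ is determined by a one-dimensional martingale inequality. Freezing the opponent removes both the growth and the transition.

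## 1 Introduction

Value-guided decoding aligns a large language model (LLM) by reweighting its next-token probabilities with a small critic. When stronger guidance makes the output worse, the usual explanation is that the critic was learned imperfectly. For critics that predict reward this explanation is complete, because guidance by the exact value function never lowers the expected reward.

PITA [1] replaces rewards by comparisons. At each prefix, it compares sampled completions with the greedy completion of that prefix, which we call the *anchor*. In the exact soft value function, the anchor contributes an offset that cancels. The practical algorithm, however, uses certainty equivalence: it averages the preference probability before taking log-odds. The anchor then no longer cancels. A good anchor makes the critic risk-seeking, a bad one makes it risk-averse, and every non-greedy token can change the anchor.

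This raises a question that more data cannot settle: **with a perfect critic, how much worse than its base model can PITA be?**

We give two answers. Theorem 1 determines the worst-case amplification of the base model's shortfall jointly in $T$, $|\mathcal A|$ and $\eta$. The harm compounds exponentially with length, but stops at order $1/\eta$, however long the response is. Theorem 2 locates the KL coefficient at which substantial harm begins when preferences are weak. Neither theorem involves estimation error or misspecified preferences.

## 2 Related Work

The regret analysis in [1] concerns exact soft values under a fitted linear model. It does not cover the certainty-equivalence step, and our results do not contradict it. Zhou et al. [2] show that controlled decoding [3] can be suboptimal for the regularized objective, although its exact critic cannot lower the base model's reward. Rohatgi et al. [4] show that errors in a value function compound along a generation. In our setting the critic equals its training target, and its special structure yields a horizon-free bound.

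It is known that comparisons between policies can be intransitive [5]. Yu [6] observes that per-step win-rate updates can favor an action with lower mean and need not ascend a single objective. We know of no earlier tight bound on the accumulated harm of greedy-anchored guidance, or of a critical coefficient for it. Appendix A credits the sources of our techniques.

## 3 Preliminaries

**Generation trees:** Fix a prompt. An *instance* consists of a reference policy $\mu=\pi_{\rm ref}$ on a tree of prefixes, together with a reward $r\in[0,R]$ on the leaves. The tree has depth at most $T$, the vocabulary has size $|\mathcal A|\ge2$, and tokens of probability zero are omitted. The *shortfall* is $g=R-r$. For a function $F$ of the leaf, write $\langle F\rangle_s=\mathbb E_\mu[F\mid s]$.

**PITA with an exact critic:** Let $c(s)$ be the shortfall of the greedy completion of $s$, with ties broken by any fixed rule. Let $\sigma$ be the logistic function and $\Psi=\sigma^{-1}$. Under Bradley–Terry preferences, the critic of [1, Section 4.1] has population target $p$, and certainty equivalence gives the policy $\pi$:
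$$p(s,a)=\langle\sigma(c(s)-g)\rangle_{sa},\qquad \pi(a\mid s)\propto\mu(a\mid s)\,e^{\Psi(p(s,a))/\eta}. \tag{1}$$

**Drift and cost:** For labels $w_s$ that form a $\mu$-martingale, define
$$d_sw=\sum_a(\pi-\mu)(a\mid s)\,w_{sa},\qquad J_s=\sum_a(\pi-\mu)(a\mid s)\log\frac{\pi(a\mid s)}{\mu(a\mid s)}.$$
Thus $J_s$ is the sum of the two KL divergences at $s$. For a leaf function $F$, $d_sF$ is the drift of $\langle F\rangle$. Sums over $s$ run over the internal nodes of the generated path, so that $\mathbb E_\pi F-\mathbb E_\mu F=\mathbb E_\pi\sum_sd_sF$.

## 4 Guidance with a Moving Anchor

The following variables make the role of the anchor explicit:
$$\kappa=\cosh\tfrac R2,\quad \tau=\tanh\tfrac R2,\quad u=\tanh\tfrac g2,\quad \theta=\tanh\tfrac{c(s)}2,\quad f_\theta=\frac{u}{1-\theta u}.$$
Since $1-\tau^2=\kappa^{-2}$, we have
$$u\le f_\theta\le\kappa^2u,\qquad 2u\le g\le (R/\tau)u. \tag{2}$$

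**Lemma 1.** *For any assignment of anchors $c(s)\in[0,R]$, the policy (1) satisfies*
$$p(s,a)=\sigma(c(s))-\frac{1-\theta^2}{2}\langle f_\theta\rangle_{sa},\qquad d_sf_\theta\le-\frac{\eta J_s}{2\kappa^2}\le0 .$$

Each token therefore improves a loss, but the loss depends on the anchor. To see the consequence, consider a sure outcome $u=h$ with $h$ small, and a gamble on $\{0,\tau\}$ with mean $h$. Under the best anchor the two are tied. Under the worst anchor, the same gamble is tied with a sure outcome of about $\kappa^2h$. Two barely favorable trades can thus multiply the shortfall by nearly $\kappa^2$.

This requires more than two reward values, and it compounds only if the anchor keeps changing.

**Proposition 1.** *For every $\eta>0$:*

1. *If $r$ takes two values, then $\mathbb E_\pi r\ge\mathbb E_\mu r$.*
2. *If the anchor is recomputed only at $K$ fixed positions, including the first, then $\mathbb E_\pi g\le\kappa^{K+1}\mathbb E_\mu g$.*

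In particular, always comparing with the greedy completion of the *prompt* loses at most $(\kappa^2-1)R$ in reward. This is $O(R^3)$ as $R\to0$, uniformly in $T$ and $\eta$. Both statements above are proved in Appendix B.

## 5 Theoretical Results on Worst-Case Performance

### 5.1 Amplification Bound

Let $\mathrm{Amp}$ be the supremum of $\mathbb E_\pi g/\mathbb E_\mu g$ over instances with given $R,T,\mathcal A,\eta$ and $\mathbb E_\mu g>0$.

**Theorem 1.** *For each $R>0$ there are $c_R,C_R>0$ such that, for all $T\ge1$, $|\mathcal A|\ge2$ and $\eta>0$,*
$$c_R\le\frac{\mathrm{Amp}}{\min\{\kappa^T,\ |\mathcal A|^T,\ 1+1/\eta\}}\le C_R .$$

The proof is in Appendix C. As a consequence, even with two tokens, a base model within $\delta$ of optimal can be turned into one with constant shortfall. It suffices that $T$ be of order $\log(1/\delta)$ and $\eta$ be at most of order $\delta$.

### 5.2 The Critical KL Coefficient

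A *tilted martingale* is a finite tree with two strictly positive transition kernels $\mu,\pi$ and labels $w_s\in[-1,1]$ that form a $\mu$-martingale. Here $\pi$ is arbitrary. Put
$$M=\mathbb E_\pi\sum_s|d_sw|,\qquad \mathcal J=\mathbb E_\pi\sum_sJ_s,\qquad b_*=\sup\{b\ge0:\ \sup(bM-\mathcal J)<\infty\},$$
where the inner supremum is over all tilted martingales. Informally, $b_*$ is the least long-run cost per unit of drift of pushing a bounded martingale back and forth.

**Lemma 2.** *We have $1\le b_*\le\zeta(2)=1.644\ldots$, and every tilted martingale satisfies $M\le2\mathcal J+1$.*

**Theorem 2.** *Let $\lambda_*=64\,b_*$.*

*(a) For $0<\lambda<\lambda_*$ there are $C,R_0>0$ such that, whenever $R\le R_0$ and $\eta\ge R^3/\lambda$, every instance of any horizon and vocabulary satisfies*
$$\mathbb E_\pi r\ge\mathbb E_\mu r-CR^3 .$$

*(b) For $\lambda>\lambda_*$ and $0<\ell<\sqrt{1-\lambda_*/\lambda}$ there are $R_0>0$ and a finite vocabulary such that, whenever $R\le R_0$ and $\eta\le R^3/\lambda$, some instance with horizon polynomial in $1/R$ satisfies*
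$$\mathbb E_\pi r\le\mathbb E_\mu r-\ell R .$$

Both results are proved in Appendix D. The threshold comes from a balance between two terms. Guidance earns about $\eta\mathcal J$ in reward. Switching anchors can take back about $(R^3/64)M$, where $M$ is the total drift of a quadratic moment of the reward. The second term can outgrow the first exactly when $R^3/(64\eta)$ exceeds $b_*$.

The KL penalty is nonnegative and vanishes at $\mu$. On our hard instances, PITA is therefore also worse than the base model in the regularized objective, by at least the same amount.

## 6 Conclusion

Stronger guidance can reduce reward even when the preference critic is perfect. For greedy anchors, we determined the worst-case amplification and the critical KL coefficient, and showed that a frozen anchor avoids the compounding.

These are worst-case results, and we have not measured the effect in trained LLMs. The threshold is asymptotic in $R$, and $\lambda_*$ is characterized variationally rather than in closed form. The location of the threshold is sharp, but we prove only a lower bound on the fraction lost beyond it.

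## Appendix A: Additional Related Work

**Time inconsistency:** Agents that keep revising their evaluation of the future can suffer exponential losses on "fan" graphs, as shown for present bias [7] and sunk-cost bias [8]. The path with exits in Appendix C.2 borrows this shape.

**Martingale methods:** Our upper bounds use auxiliary concave functions in the manner of Burkholder [9]. That a change of measure driven by a bounded martingale should admit horizon-free estimates is suggested by the theory of BMO exponentials [10]. Lemma 4 is a truncated Doob conditioning. No theorem from these works is needed below.

## Appendix B: Proofs of Base Results

At a fixed node, abbreviate $\mu_a,\pi_a,p_a$, and let $\rho_a=\pi_a/\mu_a$. For any numbers $z_a$,
$$\sum_a(\pi_a-\mu_a)z_a=\frac12\sum_{a,b}\mu_a\mu_b(\rho_a-\rho_b)(z_a-z_b). \tag{3}$$
All win rates lie in $[\sigma(-R),\sigma(R)]$, and on this interval
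$$4\le\Psi'\le4\kappa^2. \tag{4}$$

### B.1 Proof of Lemma 1

The first claim follows from
$$\sigma(c-g)=\frac12+\frac{\theta-u}{2(1-\theta u)}=\sigma(c)-\frac{1-\theta^2}{2}f_\theta .$$
Since $\rho_a$ increases with $p_a$, (3) and (4) give
$$0\le\eta J_s=\sum_a(\pi_a-\mu_a)\Psi(p_a)\le4\kappa^2\sum_a(\pi_a-\mu_a)p_a=-2\kappa^2(1-\theta^2)\,d_sf_\theta .$$
This implies the second claim. ∎

### B.2 Proof of Proposition 1

On two reward values, every $f_\theta$ is an increasing affine function of $g$. Hence $d_sg\le0$ at every node, which proves the first part.

For the second part, observe that
$$\sqrt{1-\theta^2}\,f_\theta=\frac{\sinh(g/2)}{\cosh((g-c)/2)}\in\big[\kappa^{-1}\sinh(g/2),\ \sinh(g/2)\big].$$
While the anchor is unchanged, $\langle f_\theta\rangle$ is a $\pi$-supermartingale. So the expectation of $\langle\sinh(g/2)\rangle$ grows by a factor of at most $\kappa$ in each of the $K$ blocks. Finally, $g/2\le\sinh(g/2)\le\kappa g/2$. ∎

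### B.3 Choosing the Greedy Completion

**Lemma 3.** *Let $\nu$ be a finitely supported shortfall law with $\nu(\{c\})=m\in(0,1)$, and let $d$ be an integer with $|\mathcal A|^{-d}<m$. Some tree with law $\nu$ has a greedy completion of shortfall $c$. If $\nu$ has two atoms, this tree has depth $d$.*

*Proof.* Take a path of $d$ tokens, each of probability $m^{1/d}>1/|\mathcal A|$, ending in a leaf of shortfall $c$. At each node of the path, the other tokens share the remaining probability equally. They lead to subtrees with law $\nu(\cdot\mid g\ne c)$, which are leaves if $\nu$ has two atoms. ∎

## Appendix C: Proof of Theorem 1

### C.1 Upper Bounds

Proposition 1 with $K=T$ gives $\mathrm{Amp}\le\kappa^{T+1}$. By (2), it suffices to prove the other two bounds with $u$ in place of $g$.

**Vocabulary bound:** We show by induction that $\mathbb E_\pi[u\mid s]\le2|\mathcal A|^h\langle u\rangle_s$ when at most $h$ tokens remain. This is clear at a leaf, and also when the right side is at least one.

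Otherwise, the greedy completion has probability at least $|\mathcal A|^{-h}$, so $\theta\le|\mathcal A|^h\langle u\rangle_s<1/2$. Then $u\le f_\theta\le2u$, and Lemma 1 gives $\sum_a\pi_a\langle u\rangle_{sa}\le2\langle u\rangle_s$. Since $|\mathcal A|\ge2$, the induction closes.

**Horizon-free bound:** Set $L=\eta/(288\kappa^{12})$ and
$$z(s)=L^{-1}\big(\langle u\rangle_s,\langle u^2\rangle_s,\dots\big)\in\ell^2 .$$
This is a $\mu$-martingale. Because $\|(u^j)_{j\ge1}\|=u/\sqrt{1-u^2}\le\kappa u$, it satisfies $\|z\|\le\kappa z_1$. Define
$$G(z)=2\kappa z_1+1-\sqrt{1+\|z\|^2}.$$
The function $G$ is concave and $3\kappa$-Lipschitz, with Hessian at most $-(1+\|z\|^2)^{-3/2}I$. At every node, $\kappa z_1\le G(z)\le2\kappa z_1$.

Fix an internal node with $z_1\le1$. For its child $a$, with vector $z'$, put
$$\Delta=z'-z,\qquad \Delta G=G(z')-G(z),\qquad \omega=e^{(\Psi(p_a)-\Psi(\bar p))/\eta},$$
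where $\bar p=\sum_b\mu_bp_b$. We claim that
$$\omega\,\Delta G\le\nabla G(z)\cdot\Delta. \tag{5}$$

*Case $z_1'\ge2\kappa^2$.* By (2), $\langle f_\theta\rangle_{sa}\ge\langle f_\theta\rangle_s$, so $\omega\le1$. Also $G(z')\ge2\kappa^3\ge G(z)$. Hence $\omega\Delta G\le\Delta G$, and concavity gives (5).

*Case $z_1'<2\kappa^2$.* Both vectors have norm at most $2\kappa^3$, and $\|\Delta\|\le3\kappa^3$. The Hessian bound gives
$$\Delta G\le\nabla G(z)\cdot\Delta-\frac{\|\Delta\|^2}{24\kappa^9}.$$
Since $f_\theta=\sum_{j\ge1}\theta^{j-1}u^j$, Cauchy–Schwarz gives $|p_a-\bar p|\le L\|\Delta\|/2$. By (4), $|\log\omega|\le\|\Delta\|/(144\kappa^{10})\le1$. Therefore
$$|(\omega-1)\Delta G|\le2|\log\omega|\cdot3\kappa\|\Delta\|\le\frac{\|\Delta\|^2}{24\kappa^9}.$$
Adding the two estimates proves (5).

Average (5) under $\mu$. The right side vanishes, and $\pi_a$ is proportional to $\mu_a\omega$. So $G(z)$ is a $\pi$-supermartingale up to the first node $S$ that is a leaf or has $z_1>1$. Consequently $\mathbb E_\pi z_1(S)\le2\mathbb E_\mu u/L$.

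For either kind of stopping node, $\mathbb E_\pi[u\mid S]\le\max(1,L)\,z_1(S)$. Hence
$$\mathbb E_\pi u\le2\max\{1,\ 288\kappa^{12}/\eta\}\,\mathbb E_\mu u .$$

### C.2 Lower Bound

**Parameters:** Let $n$ be odd. For $0\le i\le n$, set
$$\delta_i=\max\{\kappa^{-i/2},\kappa^{i-n}\},\qquad q_i=\frac{\delta_i}{4\kappa^5},\qquad \gamma_i=\begin{cases}\kappa^2&i\text{ even},\\1&i\text{ odd}.\end{cases}$$
Then $\delta_i\le1$, $\delta_{i+1}\le\kappa\delta_i$, and $\prod_i(1+3\delta_i)\le\Gamma:=\exp\big(6/(1-\kappa^{-1/2})\big)$. Define
$$h_n=h_*:=\frac{\tau}{2\kappa\Gamma},\qquad \gamma_ih_i=(1+3\delta_i)h_{i+1}\quad(i<n).$$
Since $\prod_{j=i}^{n-1}\gamma_j\in\{\kappa^{n-i},\kappa^{n-i+1}\}$,
$$h_*\kappa^{i-n-1}\le h_i\le\tfrac\tau2\kappa^{i-n-1}. \tag{6}$$
In particular, $h_i,h_{i+1}\le\delta_i/2$. The recursion also gives $h_{i+1}\le\kappa^2h_i$.

**Instance:** Take a path $s_0,\dots,s_n$, where $s_n$ is a leaf with $u=h_n$. At $s_i$, the reference policy continues with probability $q_i$ and otherwise exits. The exit is the greedy token.

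- For odd $i$, the exit is a leaf with $u=h_i$. The anchor at $s_i$ has $\theta=h_i$.
- For even $i$, the exit is a gamble with $u=\tau$ with probability $h_i/\tau$, and $u=0$ otherwise. By Lemma 3, we realize it so that its greedy completion has shortfall $R$. The anchor at $s_i$ has $\theta=\tau$.

By (6) and Lemma 3, the depth is at most
$$n\max\{1,\log_{|\mathcal A|}\kappa\}+O_R(1). \tag{7}$$
Backward induction gives $\langle u\rangle_{s_i}\le h_i+2q_ih_{i+1}\le2h_i$. By (2) and (6), $\mathbb E_\mu g\le R\kappa^{-n-1}$.

**PITA follows the path:** Fix $i<n$, and let $\theta$ belong to the anchor at $s_i$. The exit has $\langle f_\theta\rangle\ge\gamma_ih_i=(1+3\delta_i)h_{i+1}$.

On the exit of $s_{i+1}$, or on $s_n$ if $i=n-1$, we have $\theta u\le\delta_i/2$. The mean of $f_\theta$ there is thus at most $(1+\delta_i)h_{i+1}$. The continuation from $s_{i+1}$, if there is one, contributes at most
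$$q_{i+1}\kappa^2\cdot2h_{i+2}\le2\kappa^4q_{i+1}h_{i+1}\le\delta_ih_{i+1}.$$
So continuing at $s_i$ has smaller loss than exiting, by at least $\delta_ih_{i+1}\ge h_*\kappa^{i/2-n}$.

By Lemma 1 and (4), PITA exits at $s_i$ with conditional probability at most
$$q_i^{-1}e^{-D\kappa^{i/2}}\le4\kappa^{5+i/2}e^{-D\kappa^{i/2}},\qquad D=\frac{2h_*\kappa^{-n-2}}{\eta}.$$
The sum over $i\ge0$ is at most $1/2$ once $D$ exceeds a constant depending only on $R$. PITA then reaches $s_n$ with probability at least $1/2$. Hence $\mathbb E_\pi g\ge h_*$, and the amplification is at least $h_*\kappa^{n+1}/R$.

**Choice of $n$:** For a sufficiently small $c'_R>0$, the condition
$$\kappa^n\le c'_R\min\{\kappa^T,|\mathcal A|^T,1/\eta\}$$
makes $D$ large enough and makes (7) at most $T$. Take the largest odd $n\ge1$ satisfying it. If there is none, the minimum in Theorem 1 is $O_R(1)$, and the instance $r\equiv0$, which has ratio one, suffices. ∎

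## Appendix D: Proof of the Threshold

### D.1 Steering a Martingale

In a tilted martingale, write $k_a=\log(\pi_a/\mu_a)$. The *length* $\Lambda$ of a path is the sum, over its steps $s\to sa$, of
$$|w_{sa}-w_s|+\sum_b\mu_b|k_a-k_b| .$$

**Lemma 4.** *Let $w\ne w'$ lie in $(-1,1)$. Let $e\in\{-1,1\}$ be such that $w$ lies between $e$ and $w'$, and put $\varrho=|w'-w|/|w-e|$. For each $N\ge2$, there is a binary tilted martingale of depth less than $N$ that starts at $w$ and ends at $w'$ with $\pi$-probability $1-1/N$. It satisfies*
$$\mathcal J\le\zeta(2)\varrho,\qquad \mathbb E_\pi\Lambda^2\le C,\qquad \Lambda\le C\log N,$$
*where $C$ depends only on an upper bound for $\varrho$.*

*Proof.* Put $y=\varrho N$. Take nodes $j=N,\dots,1$ with labels $(jw'+ye)/(j+y)$, so that node $N$ has label $w$. From node $j\ge2$, jump to a leaf labeled $w'$ with $\mu$-probability $1/(j+y)$ and $\pi$-probability $1/j$. Otherwise move to node $j-1$. Node $1$ is a *failure* leaf. The labels form a $\mu$-martingale, and $\pi$ reaches node $j$ with probability $j/N$.

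At node $j$, the two values of $k_a$ differ by $K_j=\log(1+y/(j-1))$. By monotonicity and the substitution $x=y/(t+y)$,
$$\sum_{j=2}^N\frac{K_j}{j+y}\le\int_0^\infty\frac{\log(1+y/t)}{t+y}\,dt=\int_0^1\frac{-\log(1-x)}{x}\,dx=\zeta(2).$$
Hence
$$\mathcal J=\sum_{j=2}^N\frac jN\Big(\frac1j-\frac1{j+y}\Big)K_j=\varrho\sum_{j=2}^N\frac{K_j}{j+y}\le\zeta(2)\varrho .$$

The failing path has length at most $6$. The path that jumps from $j$ has probability $1/N$ and length at most $6+K_j$. The remaining claims follow from $K_j\le\log(1+\varrho N)$ and $\frac1N\sum_jK_j^2\le\int_0^1\log^2(1+\varrho/t)\,dt$. ∎

### D.2 Proof of Lemma 2

For $0<b<1$, let $\phi(w)=(1-b|w|)e^{b|w|}$, so that $0<\phi(1)\le\phi\le1$ on $[-1,1]$. The function $\phi(w)e^{bw}$ is continuously differentiable. It equals $1+bw$ for $w\le0$, and has second derivative $-4b^3we^{2bw}$ for $w>0$. It is therefore concave, and by symmetry so is $\phi(w)e^{-bw}$.

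At a node $s$, choose $\varsigma\in\{-1,1\}$ with $\varsigma\, d_sw=|d_sw|$, and put
$$Z_a=\varsigma b(w_{sa}-w_s)+\log\phi(w_{sa})-\log\phi(w_s).$$
Jensen's inequality gives $\sum_a\mu_ae^{Z_a}\le1$. The Gibbs variational inequality then gives $\sum_a\pi_aZ_a\le\mathrm{KL}(\pi(\cdot\mid s)\|\mu(\cdot\mid s))\le J_s$. Summing along the path,
$$bM\le\mathcal J-\log\phi(1).$$
Thus $b_*\ge1$, and $b=1/2$ gives $M\le2\mathcal J+1$.

For $b>\zeta(2)$, choose $h\in(0,1)$ with $b>\zeta(2)/(1-h)$. Concatenate $n$ copies of Lemma 4, steering alternately between $h$ and $-h$ and stopping at a failure. Each copy has total absolute drift at least $2h-2/N$ and cost at most $2h\zeta(2)/(1-h)$. Letting $N\to\infty$,
$$\sup(bM-\mathcal J)\ge2hn\Big(b-\frac{\zeta(2)}{1-h}\Big).$$
Since $n$ is arbitrary, $b_*\le b$. ∎

### D.3 Proof of Theorem 2(a)

From now on, put $\varepsilon=\tau^2\sim R^2/4$ and $\xi=u/\tau\in[0,1]$. By (2),
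$$|\xi-g/R|=O(R^2). \tag{8}$$

Choose $b$ with $\lambda/64<b<b_*$, and let $K=\sup(bM-\mathcal J)<\infty$. Consider the martingale
$$w_s=8\langle\xi(1-\xi)\rangle_s-1\in[-1,1].$$

At a node $s$, put $\alpha=\theta\tau\in[0,\varepsilon]$. Then $f_\theta=\tau\sum_{j\ge1}\alpha^{j-1}\xi^j$ and $d_s(\xi^2)=d_s\xi-d_sw/8$. Since $R\ge2\tau$, we also have $\eta/(2\tau)\ge4\varepsilon/\lambda$. Lemma 1 therefore gives
$$(1+\alpha)\,d_s\xi\le\frac\alpha8d_sw+\sum_{j\ge3}\varepsilon^{j-1}|d_s(\xi^j)|-\frac{4\varepsilon J_s}{\lambda\kappa^2}.$$
After division by $1+\alpha$, the first term on the right is at most $\frac{\varepsilon}{16}(d_sw+|d_sw|)$.

Sum along the path and take expectations. The signed drifts of $w$ total at most $2$, and its absolute drifts total at most $(\mathcal J+K)/b$. By Lemma 2, the absolute drifts of each $\xi^j$ total at most $2\mathcal J+1$. Thus
$$\mathbb E_\pi\xi-\mathbb E_\mu\xi\le\frac\varepsilon8+\frac{\varepsilon K}{16b}+\frac{\varepsilon^2}{1-\varepsilon}+\varepsilon\mathcal J\left[\frac1{16b}+\frac{2\varepsilon}{1-\varepsilon}-\frac4{\lambda\kappa^2(1+\varepsilon)}\right].$$
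As $R\to0$, the bracket tends to $1/(16b)-4/\lambda<0$. For small $R$, the right side is therefore at most a constant times $R^2$, uniformly over instances. Now apply (8). ∎

### D.4 Proof of Theorem 2(b)

We build an instance on which PITA reproduces the transitions of a prescribed tilted martingale.

Choose $x_0\in(0,1/2)$ and $\delta>0$ such that $V=x_0(1-x_0)$ satisfies
$$4V>\lambda_*/\lambda,\qquad 1-2x_0-6\delta>\ell .$$
This is possible because $4V=1-(1-2x_0)^2$. Choose $b_*<b_2<b_1<\lambda V/16$, and put $\gamma=V/(4b_1)>4/\lambda$. For small $R$ and every $\eta\le R^3/\lambda$,
$$\eta/(2\tau)\le\gamma\varepsilon. \tag{9}$$
All constants below are independent of $R$ and $\eta$.

**Step 1: A profitable cycle.** Since $b_2>b_*$, for any $K$ some tilted martingale has $b_2M-\mathcal J\ge K$. Multiply its labels by $\beta=b_2/b_1<1$. The result, which we call the *core*, has labels in $[-\beta,\beta]$ and satisfies $b_1M-\mathcal J\ge K$.

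A *cycle* steers from $0$ to the root label of the core, runs the core, and steers back to $0$. Steering uses Lemma 4 with $N=\lceil\varepsilon^{-2}\rceil$, and is omitted if the two labels agree. A failure ends the cycle.

Each steering has $\varrho\le2/(1-\beta)$, and hence cost at most $4/(1-\beta)$. Fix $K$ so large that $K/2-8/(1-\beta)\ge b_1+1$. The cycle then fails with probability at most $2/N$, and satisfies
$$b_1M-\mathcal J\ge b_1+1,\qquad \mathbb E_\pi\Lambda^2=O(1),\qquad \Lambda=O(\log N). \tag{10}$$

**Step 2: Two moments determine the critic.** Let $\chi(\xi)=\xi(1-\xi)/(1-\varepsilon\xi)$. By Lemma 1, a law with $\mathbb E\xi=x$ and $\mathbb E\chi(\xi)=v$ has win rate
$$P_\iota(x,v)=\sigma(\iota R)-\tfrac\tau2(x-\iota\varepsilon v)$$
against an anchor of shortfall $\iota R$, for $\iota\in\{0,1\}$.

Every pair $(x,v)\in(x_0,1-x_0)\times[0,V]$ is *feasible*, meaning that it is attained by a law with atoms at both $\xi=0$ and $\xi=1$. Indeed, mix a point mass at $x$, with weight $v/\chi(x)<1$, with a Bernoulli$(x)$ law.

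Give each node of a cycle the label $v=V(1+w)/2$, and define labels $x$ recursively. At a node with feasible $(x,v)$, prescribe the anchor $\iota R$, where $\iota=\mathbf 1\{d_sw>0\}$. Set
$$\bar p=P_\iota(x,v),\qquad p_a=\sigma(\eta k_a+z),\qquad x_a=x+\iota\varepsilon(v_a-v)-\tfrac2\tau(p_a-\bar p),$$
where $z$ is the unique real number with $\sum_a\mu_ap_a=\bar p$.

Then $(x,v)$ is a $\mu$-martingale and $P_\iota(x_a,v_a)=p_a$. Since $\Psi(p_a)/\eta=k_a+z/\eta$, formula (1) gives exactly the prescribed kernel $\pi$.

Because $0<\sigma'\le1/4$, identity (3) gives $\sum_a(\pi_a-\mu_a)p_a\le\eta J_s/4$. Together with (9), this yields
$$d_sx\ge\gamma\varepsilon\,\big(b_1d_sw+b_1|d_sw|-J_s\big),$$
$$|x_a-x|\le\varepsilon|w_a-w|+\gamma\varepsilon\sum_b\mu_b|k_a-k_b| .$$
A cycle starts at $w=0$, so its signed drifts of $w$ total at least $-1$ in expectation. By (10), the change in $x$ over a cycle has conditional mean at least $\gamma\varepsilon$ and conditional second moment $O(\varepsilon^2)$. Within a cycle, $x$ moves by at most $O(\varepsilon\log N)$, which is less than $\delta$ for small $R$.

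**Step 3: Repeating the cycle.** Start at $x=x_0+3\delta$ and $w=0$. Repeat the cycle until one of the following occurs:

- a cycle fails;
- a cycle ends with $x\notin(x_0+2\delta,\,1-x_0-2\delta)$;
- $n=\lceil1/(\gamma\varepsilon)\rceil$ cycles have been run.

By induction, all labels $x$ lie in $[x_0+\delta,1-x_0-\delta]$, so the recursion of Step 2 is well defined. Call a stopping node a *goal* if it is not a failure and has $x\ge1-x_0-2\delta$. Call the other stopping nodes *terminal*.

A failure occurs with probability at most $2n/N=O(\varepsilon)$. The centered cycle increments form a $\pi$-martingale of total variance $O(n\varepsilon^2)=O(\varepsilon)$. By Doob's inequality, it stays within $\delta/2$ of zero with probability $1-O(\varepsilon)$. On this event, after $m$ cycles,
$$x\ge x_0+\tfrac52\delta+m\gamma\varepsilon .$$
This rules out a lower exit, and it rules out $m=n$ because $x<1$. So $\pi$ reaches a goal with probability $1-O(\varepsilon)$.

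A goal has $v=V/2$. Prescribe the anchor $0$ there, and add two children. With $\mu$-probability $V\le1/4$, the child is a leaf with $\xi=x-\delta$. Otherwise it is a terminal node with labels
$$x'=x+\frac{V\delta}{1-V},\qquad v'=\frac{V\big(\tfrac12-\chi(x-\delta)\big)}{1-V}.$$
These labels are feasible for $\varepsilon\le1/2$, and they preserve the martingale property. The leaf's win rate is higher by at least $\tau\delta/2$. By (4) and (9), PITA misses it with probability at most $V^{-1}e^{-2\tau\delta/\eta}=o(1)$.

Give every terminal node its law from Step 2. By the martingale property, the resulting law $\nu_s$ at every node has the moments $(x,v)$ assigned to it. With the prescribed anchors, therefore,
$$\mathbb E_\pi\xi-\mathbb E_\mu\xi\ge1-2x_0-6\delta-o(1). \tag{11}$$

**Step 4: Making the anchors greedy.** For $c\in\{0,R\}$ we construct, from the bottom up, a tree $\mathcal T(s,c)$ with law $\nu_s$ whose greedy completion has shortfall $c$.

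- If $s$ is terminal, use Lemma 3.
- If $c$ is the prescribed anchor at $s$, give the root the children $\mathcal T(sa,c)$ with probabilities $\mu_a$. The special leaf of a goal remains a leaf, and is not the greedy child. Whichever other child is greedy, the anchor is $c$.
- If the prescribed anchor is $c'\ne c$, take a chain of $m$ binary nodes. Each continues with probability $2/3$, and otherwise enters a copy of $\mathcal T(s,c')$. The chain ends in a tree from Lemma 3 with law $\nu_s$ and greedy shortfall $c$.

Both children of a chain node have law $\nu_s$, so PITA does not reweight them. It therefore enters $\mathcal T(s,c')$ except with probability $(2/3)^m$.

The tree of Step 3 has depth $O(nN)=O(\varepsilon^{-3})$. Taking $m$ to be a large multiple of $\log(1/\varepsilon)$ makes the total exceptional probability $o(1)$. Thus (11) holds on $\mathcal T(\text{root},0)$ with its true greedy anchors.

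The vocabulary size is the larger of $2$ and the maximal branching of the core, so it does not depend on $R$. The trees from Lemma 3 can be chosen with depth polynomial in $1/\varepsilon$: their laws put mass bounded below on $\xi=0$ and $\xi=1$, and have at most $e^{O(nN)}$ atoms. The horizon is therefore polynomial in $1/R$. Since $1-2x_0-6\delta>\ell$, (8) and (11) complete the proof. ∎
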